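\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\bdiv}{\mathbin{\mathrm{div}}}
\algrenewcommand\algorithmicensure{\textbf{Result:}}
\newcommand{\ReadOnly}{\item[\textbf{Read-only:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fast in-place accumulation and remainders\\ by borrowing from the output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas and Grenet showed that a fast product can be accumulated,
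$C\pe AB$, with $\OO(1)$ extra field elements and a logarithmic call
stack. They deduced that the remainder of a polynomial of degree $m+n$
by one of degree $n\le m$ can be computed in such space with
$\OO(\frac mn\M(n)\log n)$ field operations. Here $\M$ is the cost of a
bilinear multiplication algorithm, under the usual regularity
assumptions, and the logarithm disappears when
$\M(n)=\Theta(n^{1+\epsilon})$ with $\epsilon>0$.

We give a short, self-contained proof of these results and of their
over-place, accumulating and modular multiplication variants. We write
a product as a sum of bilinear maps that have circuits of linear size,
and we evaluate each circuit in an idle part of the output. One argument
then covers all fields, all bilinear multiplication algorithms (given as
circuits whose description may be read), and all the kinds of product
involved. The constant factors are larger than those of Dumas and
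Grenet. In return, the products and the plain remainder never write to
their operands.
\end{abstract}

\section{Introduction}

Fast algorithms for multiplying polynomials~\cite{KO,SS,CK} and
matrices~\cite{Str} store many intermediate values, whereas the
schoolbook algorithms store almost none. For a plain product
$C\gets AB$, the difference can be removed by keeping these values in
the part of $C$ that is still empty~\cite{BDPZ,Roc,HR,GGR19}. The same
holds for Euclidean division when the quotient and the remainder are both
returned~\cite{GGR20}. An accumulation $C\pe AB$ offers no empty cell,
and a computation of the remainder alone offers no room for the quotient.

Dumas and Grenet~\cite{DG24a,DG24b,DG} solved both problems by modifying
the operands and restoring them afterwards. They first make a bilinear
formula in-place, and then adapt the construction to products that span
two blocks, which covers Karatsuba and Toom--Cook multiplication. FFT
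multiplication has a separate treatment, which assumes roots of unity and
relies on the in-place truncated Fourier transform. Further formulae give
convolutions and short products, and from short products they build
square and then rectangular Toeplitz products. Triangular Toeplitz
operations and long division finally lead to their main complexity
theorem, which we state in a slightly stronger form. Put
\[
\M^*(n)=\begin{cases}
\M(n)&\text{if $\M(n)=\Theta(n^{1+\epsilon})$ for some $\epsilon>0$,}\\
\M(n)\log(2n)&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\F$ be a field and $\M$ a multiplication time for $\F[X]$, given by
bilinear circuits as in Section~\ref{ssec:notations}. Let $B$ have degree
$n\ge1$, and let $R$ be an array of $n$ coefficients. For $A$ of degree
$m+n$, $m\ge0$, each of the following can be computed in-place with
$\OO((1+\frac mn)\M^*(n))$ operations:
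\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item\label{it:rem} $R\gets A\bmod B$, with $A$ read-only;
\item\label{it:over} $A\gets[A\bmod B,\,A\bdiv B]$, and the inverse
  transformation;
\item\label{it:acc} $R\pe A\bmod B$.
\end{enumerate}
For $A$ and $C$ of any degrees, the following can be computed in-place
with $\OO((1+\frac{\deg A+\deg C}{n})\M^*(n))$ operations:
\begin{enumerate}[label=\textup{(\roman*)},nosep,start=4]
\item\label{it:mul} $R\pe AC\bmod B$.
\end{enumerate}
In all four cases $B$ is read-only.
\end{theorem}

Our proof replaces everything up to and including rectangular Toeplitz
products by three observations.
\begin{itemize}
\item A bilinear circuit with $g$ gates can be evaluated in any $g$
  registers, whatever they hold, and these can be returned unchanged
  (Lemma~\ref{lem:borrow}).
\item A polynomial product of size $n$ is a sum of $\OO(\M(n)/n)$
  bilinear maps with $\OO(n)$ gates each (Lemma~\ref{lem:split}).
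\item While a small fraction of the output is being updated, the rest of
  the output is therefore large enough to hold any one of these circuits
  (Proposition~\ref{prop:toeplitz}).
\end{itemize}
The argument does not look inside the multiplication algorithm, and it
needs no in-place transform or special formula. Truncated products need
no work of their own, since one simply ignores some outputs of a circuit.
The only external result used is Bertrand's postulate. With~\cite{CK} as
the multiplication algorithm, $C\pe AB$ takes $\OO(n\log n\log\log n)$
operations in-place over every field. Table~\ref{tab:rem} compares the
remainder algorithms.

\begin{table}[ht]\centering
\caption{Computing only $A\bmod B$, for $m\ge n$.}\label{tab:rem}
\smallskip
\begin{tabular}{lccc}
\toprule
Algorithm & Operations & Extra field elements & Inputs\\
\midrule
Long division & $\OO(mn)$ & $\OO(1)$ & read-only\\
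\cite[\S2.1]{GGR20} & $\OO(\frac mn\M(n))$ & $\OO(n)$ & read-only\\
\cite{DG24b,DG} & $\OO(\frac mn\M^*(n))$ & $\OO(1)$ & $B$ modified, then restored\\
Algorithm~\ref{alg:rem} & $\OO(\frac mn\M^*(n))$ & $\OO(1)$ & read-only\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have earlier sources. Lemma~\ref{lem:borrow} is the
cancellation technique of Ben-Or and Cleve~\cite{BC} and of catalytic
computation~\cite{BCKLS}. Morrison Orozco, Sheffield and
Williams~\cite{MSW} apply that technique to circuits with few layers of
products. They obtain fast polynomial and matrix multiplication with an
additional catalytic memory, which may be about as large as the running
time. The ring in Lemma~\ref{lem:split}, in which a power of $X$ is a
root of unity, is of the kind used in~\cite{SS,Nus,CK}. Cutting a problem
into a constant number of blocks in order to find workspace appears
in~\cite{BDPZ,GGR19} for empty cells and in~\cite{Bar} for occupied
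qubits. Our contribution is the cutting of the product into summands of
linear size, which makes the borrowed memory fit inside the output at no
asymptotic cost. The last steps (Sections~\ref{ssec:triangular}
and~\ref{sec:rem}) follow~\cite{DG}, apart from the treatment of reduced
operands in~\ref{it:mul}. We prove them in full.

After fixing the model and notations, we show in Section~\ref{sec:acc}
how to borrow registers. Section~\ref{sec:matrix} illustrates the method
on matrices and is not needed later. Section~\ref{sec:poly} treats
polynomial and Toeplitz products, and Section~\ref{sec:rem} proves
Theorem~\ref{thm:main}.

\subsection{Computational model}\label{ssec:model}

We use the algebraic RAM of~\cite{DG}. An algebraic register holds an
element of $\F$, a pointer register holds an integer of logarithmic
length, and the cost is the number of operations in $\F$. Distinct
arguments occupy disjoint arrays. An algorithm is \emph{in-place} if,
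besides its arguments, it uses $\OO(1)$ registers and a call stack of
$\OO(\log n)$ pointers. Every argument other than the result must end
with its initial value. An argument is \emph{read-only} if it is never
written. An \emph{over-place} algorithm replaces an argument by the
result. Padding a read-only array with zeros costs no space, since the
zeros need not be stored.

\subsection{Notations}\label{ssec:notations}

A polynomial has \emph{size} $n$ if its degree is less than $n$, and we
identify it with its coefficient vector in $\F^n$. Indices of
coefficients start at $0$.

A bilinear algorithm on inputs $a,b$ is described by a \emph{bilinear
circuit}, that is, a list of gates whose operands are inputs or earlier
gates. The entries of $a$ have type \emph{left} and those of $b$ have
type \emph{right}. A gate is one of the following:
\begin{itemize}[nosep]
\item a combination $\lambda u+\lambda'v$ of two operands of the same
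  type, with constants $\lambda,\lambda'\in\F$, which has that type too;
\item a product $uv$ of a left and a right operand, which has type
  \emph{mixed}.
\end{itemize}
Each output is a mixed gate or zero.

A \emph{multiplication time} is a function $\M$ together with, for each
$n$, a bilinear circuit of at most $\M(n)$ gates that multiplies
polynomials of size $n$. As in~\cite{DG}, we assume that $\M(n)/n$ is
non-decreasing and that $\M(kn)\le k^2\M(n)$. The circuits and the
function $\M$ are part of the program: like the coefficient matrices of a
formula in~\cite{DG}, they can be read but not written. For the usual
algorithms no stored table is needed (Remark~\ref{rk:uniform}).

\section{Bilinear accumulation in borrowed registers}\label{sec:acc}

Suppose that two registers hold unknown values $x$ and $y$, and that we
may add $a$ to the first and $b$ to the second. We can still obtain $ab$
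from products of these registers, because
\[
(x+a)(y+b)-(x+a)y-x(y+b)+xy=ab.
\]
Algorithm~\ref{alg:borrow} applies this identity to a whole circuit. Gate
$j$ is assigned a register $w_j$. We write $e_j$ for the expression of
that gate, evaluated on the inputs $a',b'$ of the current round and on
the current contents of $w_1,\dots,w_{j-1}$.

\begin{algorithm}[ht]
\caption{Accumulation in borrowed registers.}\label{alg:borrow}
\begin{algorithmic}[1]
\Require A bilinear circuit with $g$ gates for a map $f$; arrays $a$,
  $b$ and $c\in\F^s$; $g$ other registers $w_1,\dots,w_g$ with arbitrary
  contents.
\ReadOnly $a$, $b$.
\Ensure $c\pe f(a,b)$.
\For{$(a',b',\sigma)=(a,b,1),\ (a,0,-1),\ (0,b,-1),\ (0,0,1)$}
\State\label{ln:fwd}\textbf{for} $j=1$ \textbf{to} $g$ \textbf{do} $w_j\pe e_j$
\State \textbf{for} each output $i$, given by a gate $j$, \textbf{do} $c_i\pe\sigma w_j$
\State\label{ln:bwd}\textbf{for} $j=g$ \textbf{down to} $1$ \textbf{do} $w_j\me e_j$
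\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:borrow}
Algorithm~\ref{alg:borrow} is correct and restores $w_1,\dots,w_g$. It
uses $\OO(g+s)$ operations and $\OO(1)$ further registers.
\end{lemma}
\begin{proof}
Since $e_j$ does not involve $w_j$, line~\ref{ln:bwd} undoes
line~\ref{ln:fwd}. All four rounds thus start from the same contents,
which we regard as constants. The \emph{error} of gate $j$ is the content
of $w_j$ after line~\ref{ln:fwd} minus the true value of the gate, as a
function of $(a',b')$. Inputs have error zero.

By induction on $j$, the error of a left or right gate is a constant, and
that of a mixed gate has the form $\varphi(a')+\psi(b')$. Indeed, both
properties are preserved by linear combinations and by adding the initial
content of $w_j$, and for a product gate
\[
(u(a')+\gamma)(v(b')+\delta)-u(a')v(b')
=\delta u(a')+\gamma v(b')+\gamma\delta .
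\]
The signed sum over the four rounds sends every function
$\varphi(a')+\psi(b')$ to zero. It sends the bilinear function $f(a',b')$
to $f(a,b)$. Each round visits every gate twice and every output once.
\end{proof}

If $f$ is a sum of several maps, we accumulate them one after the other
in the same borrowed registers. The running time then depends on the
total size of their circuits, but the borrowed space depends only on the
largest one.

\begin{remark}\label{rk:uniform}
Algorithm~\ref{alg:borrow} only needs to list the gates forwards and
backwards and to locate the outputs. For an FFT product, loops do this
with $\OO(1)$ counters and a running power of the root of unity. For a
recursive scheme such as Karatsuba's, Toom--Cook's or Strassen's, pad so
that all calls at one depth have the same size, and number the gates of
each call consecutively. The recursion, run in either direction, then
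lists the gates with $\OO(1)$ pointers per level. The gates that we add
around these circuits below are listed by a bounded number of nested
loops. In these cases our algorithms are thus uniform programs, with no
table of gates.
\end{remark}

\section{In-place Strassen-like multiplication with accumulation}\label{sec:matrix}

For matrices, a decomposition into small summands is obtained by
unrolling the top of the recursion.

\begin{proposition}\label{prop:matrix}
Fix a bilinear formula that multiplies $d\times d$ matrices, $d\ge2$,
with $r>d^2$ products, and let $\omega=\log_dr$. For $n\times n$
matrices, $C\pe AB$ can be computed in-place with $\OO(n^\omega)$
operations and with $A$, $B$ read-only.
\end{proposition}
\begin{proof}
Let $k=d^e$ and $i=\lfloor\log_rk^2\rfloor\le e$. Unrolling $e-i$ levels
writes the $k\times k$ product as a sum of $r^{e-i}\le rk^{\omega-2}$
bilinear maps. Each of them forms one linear combination of the
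$d^i\times d^i$ blocks of each factor, multiplies the two combinations
recursively, and returns a multiple of this product in every block. This
takes $\OO(k^2+r^i)$ gates, hence at most $Kk^2$ for some constant $K$.
(The coefficient of a block is a product of $e-i$ constants of the
formula. It can be recomputed when needed, as $e=\OO(d^{2i})$.)

Take the largest such $k$ with $(K+1)k^2\le n^2$. If there is none, $n$
is bounded and we use the classical algorithm. Otherwise $C\pe AB$
consists of $\OO(1)$ accumulations of products of size at most
$k\times k$. Each leaves at least $Kk^2$ entries of $C$ idle. Borrowing
these, Lemma~\ref{lem:borrow} performs it in
$\OO(k^{\omega-2}\cdot k^2)$ operations.
\end{proof}

\begin{remark}\label{rk:DG}
For comparison we recall, in matrix form, how~\cite{DG} treats a single
formula $c\pe\mu(\alpha a\odot\beta b)$ with $t$ non-zero terms, where
$\odot$ is the entrywise product. Our proofs bypass this step. For a
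vector $u$ with $u_i\ne0$, let $E_u$ be the identity matrix with row $i$
replaced by $u$. A term $(u\cdot a)(v\cdot b)\,w$ with $u_iv_jw_k\ne0$ is
accumulated by applying $E_u$, $E_v$, $(E_w^{\mathsf T})^{-1}$ to $a$,
$b$, $c$, executing $c_k\pe a_ib_j$, and applying the three inverses. Let
$\#$ count non-zero entries and $\sharp$ count entries outside
$\{0,\pm1\}$, sign changes being free. Applying $E_u$, its transpose or
their inverses takes $\#u-1$ additions and $\sharp u$ scalings. The total
is $t$ products, $2(\#\alpha+\#\beta+\#\mu)-5t$ additions and
$2(\sharp\alpha+\sharp\beta+\sharp\mu)$ scalings. These constants are
small, but $a$ and $b$ are written, and each product must fit in one
block of $c$. Polynomial products violate the last condition, which is
why they need further constructions in~\cite{DG}.
\end{remark}

\section{In-place polynomial and Toeplitz operations}\label{sec:poly}

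\subsection{The product as a sum of linear-size maps}

Cut two polynomials into about $p/2$ blocks, and multiply them by
evaluation and interpolation at $p$ points. The contribution of one point
takes linear work and one product of size $\OO(n/p)$. When $p$ is about
$\M(n)/n$, that product also has cost $\OO(n)$. Since $\F$ may be small,
we take powers of $X$ as the points.

\begin{lemma}\label{lem:split}
The product of two polynomials of size $n$ is a sum of $\OO(\M(n)/n)$
bilinear maps, each of which has a circuit with $\OO(n)$ gates.
\end{lemma}
\begin{proof}
Let $q=\min\{\M(n)/n,\sqrt n\}\ge1$. By Bertrand's postulate, each of
$(q,2q]$ and $(2q,4q]$ contains a prime. Choose a prime $p\in(q,4q]$
other than the characteristic of $\F$, and put
\[
h=\lceil p/2\rceil,\qquad d=\lceil n/h\rceil,\qquad
k=\lceil 2d/(p-1)\rceil,\qquad
\zeta=X^k,\qquad \Phi=1+\zeta+\dots+\zeta^{p-1}.
\]
Write $A=\tilde A(X^d)$, where $\tilde A(Y)=\sum_{j<h}A_jY^j$ and each
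$A_j\in\F[X]$ has size $d$. Define $\tilde B$ likewise. Then
$\tilde A\tilde B=\sum_{j<p}C_jY^j$ with $\deg C_j<2d\le\deg\Phi$.

Modulo $\Phi$ we have $\zeta^p=1$. We also have $\sum_{s<p}\zeta^{sl}=0$
whenever $p\nmid l$, because $sl$ then runs over all residues modulo $p$.
Hence $\sum_{s<p}\zeta^{-sj}\tilde A(\zeta^s)\tilde B(\zeta^s)\equiv pC_j
\pmod\Phi$. As $C_j$ is already reduced and $AB=\sum_jC_jX^{dj}$, we get
\begin{equation}\label{eq:split}
AB=\sum_{s<p}f_s(A,B),\qquad
f_s(A,B)=\frac1p\sum_{j<p}X^{dj}
\Bigl(\zeta^{-sj}\tilde A(\zeta^s)\tilde B(\zeta^s)\bmod\Phi\Bigr).
\end{equation}
This sum has $p\le4\M(n)/n$ bilinear terms.

To compute $f_s$, let $N=pk$ and work modulo $X^N-1$, a multiple of
$\Phi$. Multiplying by a power of $\zeta$ is then a cyclic shift.
Reducing modulo $\Phi$ amounts to subtracting the top block of $k$
coefficients from each of the other blocks. So $\tilde A(\zeta^s)$ and
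$\tilde B(\zeta^s)$ take $\OO(pN)$ gates, their product takes at most
$\M(N)+N$, and each of the $p$ values of $j$ takes $\OO(N)$ more.

It remains to check that $pN$ and $\M(N)$ are $\OO(n)$. Since
$p^2\le16n$,
\[
N\le4d+p\le 8n/p+3p\le56\,n/p .
\]
Thus $pN\le56n$ and $\M(N)\le56^2\,\M(\lceil n/q\rceil)$. If
$q=\M(n)/n$, then $\M(\lceil n/q\rceil)\le q\lceil n/q\rceil\le2n$,
because $\M(x)/x$ is non-decreasing. If $q=\sqrt n$, then
$\M(\lceil n/q\rceil)\le\lceil\sqrt n\rceil^2\M(1)=\OO(n)$.
\end{proof}

\subsection{Accumulating Toeplitz and polynomial products}

A Toeplitz matrix $T=(t_{i-j})$ is never stored. We only assume that each
$t_l$ can be obtained from read-only data in $\OO(1)$ operations.

\begin{proposition}\label{prop:toeplitz}
Let $T$ be a Toeplitz matrix with $n$ rows and at most $n$ columns. Then
$y\pe Tx$ and $y\me Tx$ can be computed in-place with $\OO(\M(n))$
operations and with $x$ read-only.
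\end{proposition}
\begin{proof}
For a $k\times k$ Toeplitz matrix, entry $i$ of the product by $x$ is the
coefficient of $X^{k-1+i}$ in
$\bigl(\sum_{|l|<k}t_lX^{k-1+l}\bigr)\bigl(\sum_{j<k}x_jX^j\bigr)$. Apply
Lemma~\ref{lem:split} in size $2k$ and keep only these $k$ outputs. This
writes the Toeplitz product as a sum of $\OO(\M(k)/k)$ bilinear maps with
at most $Kk$ gates each, for some constant $K$.

Let $k=\lfloor n/(K+1)\rfloor$. If $k=0$, use the classical algorithm.
Otherwise cut $T$ into $\OO(1)$ blocks $T_{IJ}$ of size at most
$k\times k$, all of which are Toeplitz. For each block in turn, compute
$y_I\pe T_{IJ}x_J$ by calling Algorithm~\ref{alg:borrow} on every
summand. Borrow the entries of $y$ outside $y_I$, of which there are at
least $n-k\ge Kk$. Each block costs $\OO(\M(k)/k)\cdot\OO(k)=\OO(\M(n))$
operations. To subtract, use $-T$.
\end{proof}

\begin{corollary}\label{cor:products}
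Let $A$ and $B$ be read-only, of sizes $m\ge n$ respectively. Then
$C\pe AB$ can be computed in-place with $\OO(\frac mn\M(n))$ operations.
If $m=n$, the same holds for $C\pe AB\bmod(X^n-\lambda)$, for any
$\lambda\in\F$.
\end{corollary}
\begin{proof}
Cut $A$ into $\lceil m/n\rceil$ pieces of size at most $n$. On a piece of
size $s$, multiplication by $B$ has the $(n+s-1)\times s$ Toeplitz matrix
$(b_{i-j})$. Multiplication by $B$ modulo $X^n-\lambda$ has the
$n\times n$ Toeplitz matrix with $t_l=b_l$ for $l\ge0$ and
$t_l=\lambda b_{n+l}$ for $l<0$.
\end{proof}

\subsection{Over-place triangular operations}\label{ssec:triangular}

\begin{lemma}\label{lem:triangular}
Let $T$ be an $n\times n$ triangular Toeplitz matrix. Then $x\gets Tx$
can be computed in-place with $\OO(\M^*(n))$ operations. If $T$ is
invertible, so can $x\gets T^{-1}x$.
\end{lemma}
\begin{proof}
Reversing the indices if necessary, assume that $T$ is lower triangular.
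For $n=1$, multiply or divide by a scalar. Otherwise write
$T=\left[\begin{smallmatrix}T_1&0\\G&T_2\end{smallmatrix}\right]$ with
$T_1$ of order $\lfloor n/2\rfloor$, split $x$ accordingly, and execute
\[
x_2\gets T_2x_2;\qquad x_2\pe Gx_1;\qquad x_1\gets T_1x_1 .
\]
The outer steps are recursive calls and the middle one is
Proposition~\ref{prop:toeplitz}. For $T^{-1}$, execute the inverse steps
in the opposite order.

The recursion has depth $\lceil\log_2n\rceil$ and keeps only pointers on
the stack. The sizes at depth $j$ sum to at most $n$, and each is at most
$n_j=\lceil n/2^j\rceil$. This depth therefore costs
$\OO(n\,\M(n_j)/n_j)$. That is always $\OO(\M(n))$, and it is
$\OO(2^{-j\epsilon}\M(n))$ when $\M(n)=\Theta(n^{1+\epsilon})$.
\end{proof}

\section{In-place modular remainder}\label{sec:rem}

Let $B$ have degree $n$, and put $b_l=0$ for $l<0$ and for $l>n$.
Consider the $n\times n$ Toeplitz matrices
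\[
L=(b_{i-j}),\qquad U=(b_{n+i-j}).
\]
The first is lower triangular. The second is upper triangular with
diagonal $b_n\ne0$, so it is invertible. They give the two halves of a
product by $B$: if $Q$ has size $n$, then $B\cdot Q=LQ+X^n\cdot UQ$.
Taking $Q=U^{-1}P$, we obtain for every $P$ of size $n$
\begin{equation}\label{eq:step}
X^nP=B\cdot(U^{-1}P)-LU^{-1}P .
\end{equation}
For $A$ of degree $m+n$, write $A=\sum_{i=0}^kA_iX^{ni}$ with blocks
$A_i$ of size $n$ and $k=1+\lfloor m/n\rfloor$.

\subsection{The remainder alone}

Algorithm~\ref{alg:rem} is Horner's rule in $X^n$, with~\eqref{eq:step}
as the reduction step.

\begin{algorithm}[ht]
\caption{Remainder with read-only operands.}\label{alg:rem}
\begin{algorithmic}[1]
\Require $A$ of degree $m+n$, $B$ of degree $n$, an array $R$ of $n$ coefficients.
\ReadOnly $A$, $B$.
\Ensure $R=A\bmod B$.
\State $R\gets A_k$
\For{$i=k-1$ \textbf{down to} $0$}
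\State $R\gets U^{-1}R$;\quad $R\gets LR$ \Comment{Lemma~\ref{lem:triangular}}
\State $R\gets A_i-R$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:rem}]
By~\eqref{eq:step}, an iteration replaces $R$ by $(X^nR+A_i)\bmod B$. So
$R$ ends as $A\bmod B$. Each of the $k$ iterations is in-place and costs
$\OO(\M^*(n))$ by Lemma~\ref{lem:triangular}. Only $R$ is written.
\end{proof}

\subsection{Over-place and accumulating variants}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:over} and~\ref{it:acc}]
For $i=k,k-1,\dots,1$, use Lemma~\ref{lem:triangular} and
Proposition~\ref{prop:toeplitz} to execute
\[
A_i\gets U^{-1}A_i;\qquad A_{i-1}\me LA_i .
\]
By~\eqref{eq:step} and induction, after step $i$ the original dividend
equals
\[
\sum_{j<i}A_jX^{nj}+B\sum_{j\ge i}A_jX^{n(j-1)} .
\]
At the end, $A_0$ thus holds the remainder and the other blocks hold the
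quotient. The top block may have only $s<n$ cells. As $U$ is upper
triangular, $U^{-1}A_k$ then also has size $s$, and step $k$ uses only
the leading $s\times s$ block of $U$ and the first $s$ columns of $L$.

Executing the inverse steps in the opposite order recovers $A$. Both
directions cost $\OO(k\,\M^*(n))$, which proves~\ref{it:over}.
For~\ref{it:acc}, divide, add $A_0$ to $R$, and undo the division.
\end{proof}

\subsection{Modular multiplication}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:mul}]
By~\ref{it:over}, we can reduce $A$ and $C$ modulo $B$ at the start and
recover them at the end, within the stated cost. So assume that both have
size $n$. Then $A\cdot C=T_0C+X^n\cdot T_1C$ for the $n\times n$ Toeplitz
matrices $T_0=(a_{i-j})$ and $T_1=(a_{n+i-j})$. By~\eqref{eq:step},
\[
AC\bmod B=T_0C-LU^{-1}T_1C .
\]
Proposition~\ref{prop:toeplitz} accumulates the first term. For any
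invertible triangular Toeplitz matrix $S$, the sequence
\[
R\gets US^{-1}R;\qquad R\me T_1C;\qquad R\gets SU^{-1}R
\]
subtracts $SU^{-1}T_1C$ from $R$. It is in-place and costs
$\OO(\M^*(n))$, by Lemma~\ref{lem:triangular} and
Proposition~\ref{prop:toeplitz}. If $b_0\ne0$, run it with $S=L$. If
$b_0=0$, run it with $S=L+I$ and then with $S=-I$.
\end{proof}

\section{Conclusion}

Once a product is written as a sum of maps with linear-size circuits, the
output itself provides enough workspace to accumulate it. This gives the
in-place bounds of Dumas and Grenet for products, convolutions and
remainders from an arbitrary bilinear multiplication time, and it shows
that the products and the plain remainder do not need mutable operands.

The argument is asymptotic. It does not give the small constants of the
schedules in~\cite{DG}, such as their Strassen--Winograd scheme with $18$
additions, and we make no claim about practical speed. It also leaves
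open their question of removing the factor $\log n$ for quasi-linear
$\M$. In our proof that factor arises only in
Lemma~\ref{lem:triangular}.

\end{document}
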